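# On the optimal algebraic degree of decompositions of binary forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank $r$ of a binary form of degree $D$ is the least number of $D$-th powers of linear forms needed to express it. Bender, Faugère, Perret and Tsigaridas compute, in softly linear time, a minimal decomposition of algebraic degree at most $\min(r,D-r+1)$. Their examples of tightness do not cover any rank $r>D/2+1$.

We study these ranks. Over every number field, the bound can never be lowered by more than one. For $2D/3<r\le D-2$ it can always be lowered, so the optimal bound is exactly $D-r$. A Las Vegas algorithm attains this value with a softly linear expected number of arithmetic operations. In contrast, $D-r+1$ is optimal when $D-r$ is odd and $D/2+1<r\le(5D+1)/9$. Over $\mathbb Q((t))$, we determine the optimal bound whenever $D-r\ge3$ is odd, and find a threshold near $r=3D/5$.

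For every $r>D/2+1$, we also construct integer forms all of whose minimal decompositions generate number fields of degree at least $(D-r)!/3^{D-r}$.

## 1. Introduction

A minimal decomposition of a symmetric tensor with rational entries usually involves irrational numbers, and their degrees govern the cost of computing with it exactly. If there are infinitely many minimal decompositions, an algorithm may choose one whose parameters have small degree. We ask how much this choice can gain for tensors of dimension two.

**Binary form decomposition.** Let $K\subset\mathbb C$ be a field and let
$$f(x,y)=\sum_{i=0}^D\binom Di a_ix^iy^{D-i},\qquad a_i\in K,\tag{1}$$
be non-zero. The *rank* of $f$ is the least $r$ for which
$$f(x,y)=\sum_{j=1}^r\lambda_j(\alpha_jx+\beta_jy)^D,\qquad\lambda_j,\alpha_j,\beta_j\in\overline K.\tag{2}$$
The *points* $(\alpha_j:\beta_j)$ of a minimal decomposition are the roots of $Q=\prod_j(\beta_jx-\alpha_jy)$. The decomposition is *symbolic* if $Q$ is defined over $K$. In this case each term of (2) is defined over the field generated by its point.

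**Previous work.** Sylvester (1851) identified the possible $Q$ with the square-free elements of the kernel of a Hankel matrix. Bender et al. (2018) compute a symbolic decomposition in $O(\mathtt M(D)\log D)$ operations, with all irreducible factors of $Q$ of degree at most $\min(r,D-r+1)$. They prove that this bound is tight over $\mathbb Q$ for $r\le(D+1)/2$, where the decomposition is unique, and for $(D,r)=(2p-2,p)$ with $p$ prime.

Reznick (2013) studied how the rank depends on the field. His description of the minimal decompositions of $x^ky^k$ shows that they need the $(k+1)$-th roots of unity. Reznick and Tokcan (2017) found, in every degree $D\ge5$, forms with three different ranks over different fields, and noted that they knew of no form with four. Results on real rank (Boij et al., 2011; Blekherman, 2015) force non-real points, and hence degree at least two. For $r>D/2+1$ we know of no earlier lower bound over $\mathbb Q$ that grows with $D-r$. Hilbert's irreducibility theorem does not give one, because each form has a positive-dimensional family of decompositions and every member must be controlled.

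Our upper bound is related to two other questions: square-free polynomials with small factors in a residue class over a finite field (Bagshaw, 2022), and products of two elements of prescribed trace (Sheekey et al., 2019). The rescaling in Section 3.2 has a counterpart in the proof of Proposition 3.10 of the latter paper.

**Formulation of the problem.** The *algebraic degree* $\delta_K(f)$ is the minimum, over the symbolic minimal decompositions of $f$, of the largest degree of an irreducible factor of $Q$. Let $\Delta_K(D,r)$ be the maximum of $\delta_K(f)$ over the forms of degree $D$ and rank $r$. This is the best guarantee that an algorithm for symbolic decomposition can offer, whatever its running time. The bound of Bender et al. reads
$$\Delta_K(D,r)\le\min(r,D-r+1).\tag{3}$$

**Main results.** For every number field $K$, Theorem 14 gives the following values.

| Rank | $\Delta_K(D,r)$ |
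|---|---|
| $r=D/2+1$ | $D-r+1$ |
| $D/2+1<r\le(5D+1)/9$, with $D-r$ odd | $D-r+1$ |
| $2D/3<r\le D-2$ | $D-r$ |
| any other $r>D/2+1$ | $D-r$ or $D-r+1$ |

The upper bound in the third row holds over every $K$, and we attain it in $O(\mathtt M(D)\log D)$ expected operations (Theorem 6). The lower bound $D-r$ also applies to decompositions that are not symbolic (Theorem 10). We do not decide all the cases in the last row.

Over $\mathbb Q((t))$, for $r>D/2+1$ and odd $D-r\ge3$, bound (3) is optimal exactly when $5r\le3D+1$ (Theorem 15).

The lower bound method has two further consequences. For $r>D/2+1$, a number field containing a whole minimal decomposition of an integer form may need degree $(D-r)!/3^{D-r}$ (Theorem 16). Also, an integer form of degree $D\ge3$ can have $\lceil D/2\rceil$ different ranks over number fields, which is the largest possible number (Theorem 17).

**Organization of the paper.** Section 2 collects known facts on Hankel matrices and valued fields. Section 3 presents the algorithm and a further upper bound for complete fields. Section 4 contains the lower bounds.

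**Notation.** Throughout, $m:=D-r$, and $\mathtt M(D)$ is the cost of multiplying polynomials of degree $D$. We write $Q(x)$ for $Q(x,1)$, and use one letter for a polynomial and its homogenization. For a monic $G$ of degree $g$, let $\phi_G(S)$ be the coefficient of $x^{g-1}$ in $S\bmod G$. The pairing $(S,T)\mapsto\phi_G(ST)$ on $K[x]/(G)$ is non-degenerate.

## 2. Preliminaries

### 2.1. Kernel of the Hankel matrices

For $k\le D$, let $H^k=(a_{i+j})$, with $0\le i\le D-k$ and $0\le j\le k$. A form $\sum_jc_jx^jy^{k-j}$ is a *kernel polynomial* if $H^kc=0$.

**Proposition 1** (Sylvester, 1851; Heinig and Rost, 1984; Comas and Seiguer, 2011).

1. *A square-free form $\prod_j(\beta_jx-\alpha_jy)$ of degree at most $D$ is a kernel polynomial if and only if $f$ is a linear combination of the $(\alpha_jx+\beta_jy)^D$.*
2. *There are coprime forms $P_v,P_w\in K[x,y]$, with $1\le\deg P_v\le\deg P_w$ and $\deg P_v+\deg P_w=D+2$, such that the kernel polynomials over any extension of $K$ are the forms of degree at most $D$ in the ideal $(P_v,P_w)$. Every such pair arises from some $f\in K[x,y]$.*
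3. *The rank of $f$ is $\deg P_v$ if $P_v$ is square-free, and $\deg P_w$ otherwise.*

These statements are collected in Bender et al. (2018). If $r>D/2+1$, that is $r\ge m+3$, then $P_v$ has degree $m+2$ and is not square-free, while $P_w$ has degree $r$. The minimal decompositions then correspond to the square-free forms $\mu P_v+P_w$.

### 2.2. Complete fields

Let $F$ be a field of characteristic zero that is complete for a non-trivial discrete valuation. Its absolute value extends uniquely to $\overline F$. We use the following standard forms of the lemmas of Krasner and Hensel (see Cassels, 1986).

**Proposition 2.**

1. *Let $\theta$ be a root of a square-free $G\in F[x]$. If $\alpha\in\overline F$ satisfies $|\alpha-\theta|<|\theta'-\theta|$ for every other root $\theta'$, then $\theta\in F(\alpha)$.*
2. *If a binary form over $F$ is a product of pairwise coprime forms, then every sufficiently close form is a product of nearby forms of the same degrees.*
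3. *If $p$ is prime and $z\in F$ satisfies $|z-1|<|p|^2$, then $z$ is a $p$-th power in $F$.*

When a field such as $\mathbb Q_p$ or $\mathbb Q((t))$ serves as the base field $K$, we embed it abstractly in $\mathbb C$.

## 3. The Algorithm

Until the end of Section 3.4, we assume $2D/3<r\le D-2$. Equivalently, $m\ge2$ and $r\ge2m+1$.

Bender et al. prescribe $r-m-1$ roots of $Q$, which leaves a factor of degree $m+1$. We prescribe fewer roots and look for
$$Q=A\cdot B\cdot C,\qquad\deg A=\deg B=m,$$
where $C$ is a product of $r-2m$ linear factors over $K$.

Let $J\in K[x,y]$ be a form of largest degree such that $J^2\mid P_v$. There are three constructions, according to the shape of $P_v$. In each one we may change coordinates over $K$ in the ideal $(P_v,P_w)$. We write $W:=P_w(x)$.

> **Algorithm 1 (LowDegreeDecomp)**
>
> **Input:** a form $f$ of degree $D$ and rank $r$, with $2D/3<r\le D-2$.
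>
> 1. Compute $P_v$, $P_w$ and $J$, and normalize the coordinates.
> 2. Draw parameters at random and compute $A,B,C$ as in Section 3.1, 3.2 or 3.3.
> 3. If a division fails, or $ABC$ is not square-free of degree $r$, repeat step 2.
> 4. Restore the coordinates and return the symbolic decomposition given by $Q=ABC$.

A value of the parameters is *good* if it passes step 3. This is the non-vanishing of a polynomial over $K$. To prove that this polynomial is non-zero, it suffices to exhibit one good complex value.

### 3.1. The case $\deg J\ge2$

Choose coordinates with $y\nmid P_v$, and let $P:=P_v(x)$ be monic. Put $R:=K[x]/(P)$ and $I:=(P/J)R$. Then $I^2=0$. An element of $R$ has a representative of degree at most $m$ exactly when $\phi_P$ vanishes on it.

The parameters are the roots of the monic polynomial $C$, a unit $S\in R$, and elements $E_1,E_2\in I$. Set $w:=W/C$ and $T:=w/S$ in $R$. Find $E=t_1E_1+t_2E_2$ by solving the linear system
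$$\phi_P(SE)=-\phi_P(S),\qquad\phi_P(TE)=\phi_P(T).\tag{4}$$
Let $A$ and $B$ be the reduced representatives of $S(1+E)$ and $T(1-E)$. Both have degree at most $m$. Since $E^2=0$, we have $ABC\equiv W\pmod P$. Hence $ABC$, homogenized to degree $r$, is a kernel polynomial.

**Lemma 3.** *This construction has a good value of the parameters.*

*Proof.* We work over $\mathbb C$ and fix a square-free $C$ coprime to $P$.

The orthogonal complement of $I$ is $JR$. So the functionals $\phi_P(S\,\cdot)$ and $\phi_P(T\,\cdot)$ are independent on $I$ if and only if $w/S^2$ is non-constant modulo $J$. If $w$ is non-constant modulo $J$, take $S=1$. Otherwise take $S=x-t$ for a general $t$. This works because $\deg J\ge2$, so $(x-t)^2$ is constant modulo $J$ for at most one $t$. We can therefore fix $E_1,E_2$ such that (4) is non-singular for $S$ in a dense open subset of $R$.

Consider the map $S\mapsto AB$. Its domain has dimension $m+2$, and its values lie in the affine space
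$$\mathcal A=\{w+\mu P:\deg\mu\le m-2\},$$
of dimension $m-1$. The product $AB$ determines $A$ up to a scalar and finitely many choices. Moreover $S=A(1-E)$ in $R$, with $E$ in a fixed plane. Thus the fibres have dimension at most three, and the image is dense in $\mathcal A$.

Finally, take $\mu$ of degree $m-2$ and coprime to $wC$. For all but finitely many $t$, the polynomial $w+t\mu P$ is square-free of degree $2m$ and coprime to $C$. These conditions define a non-empty open subset of $\mathcal A$, which must meet the image. ∎

### 3.2. The case of a single multiple root

If $\deg J=1$, we choose coordinates such that
$$P_v=y^jG,\qquad j\in\{2,3\},$$
where $G(x)$ is monic and square-free of degree $g=m+2-j$. We scale $W$ to be monic of degree $r$. A polynomial $Q$ is a kernel polynomial of degree $r$ as soon as
$$Q\equiv W\pmod G\qquad\text{and}\qquad\deg(Q-W)\le r-j.\tag{5}$$

Assume $g\ge2$. The parameters are the roots of the monic polynomial $C$, a polynomial $T$ of degree at most $g-2$, and a scalar $s$. If $j=2$, put $U=V=1$. If $j=3$, put $V=x-s$, and take for $U$ the monic linear polynomial such that $UVG^2C$ and $W$ have the same coefficient of $x^{r-1}$. In both cases $\deg(W-UVG^2C)\le r-j+1$. Let $\tau$ be the coefficient of $x^{r-j+1}$ in this difference, and set
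$$S:=\frac W{CT}\bmod G,\qquad\kappa:=\phi_G(S),$$
$$A:=UG+\frac\tau\kappa S,\qquad B:=VG+\frac\kappa\tau T.\tag{6}$$
Then $ABC\equiv STC\equiv W\pmod G$. Since $\deg T\le g-2$, expanding the product gives
$$ABC=UVG^2C+\tau x^{r-j+1}+(\text{terms of degree at most }r-j).$$
So $ABC$ satisfies (5).

**Lemma 4.** *This construction has a good value of the parameters.*

*Proof.* As $r>2m$, we can write $C=(x-z)C_0$. We fix the other parameters and let $z\to\infty$. If $j=2$, then $\tau=z+O(1)$. If $j=3$, then $U=x+z+O(1)$ and $\tau=z^2+O(z)$. Also $-zS$ tends to
$$S_\infty:=W/(C_0T)\bmod G.$$
In particular $\kappa\to0$ and $B\to VG$.

**(A)** Suppose that $S_\infty$ has degree $g-1$ and $S_\infty GC_0$ is square-free. Choose $s$ outside the roots of this product. The polynomial $A/\tau$ tends to the monic multiple of $S_\infty$, so $g-1$ roots of $A$ tend to the roots of $S_\infty$. Furthermore,
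$$z^{-m}A(zx)\to x^{g-1}(x^{j-1}+\dots+1).$$
So the other $j-1$ roots of $A$ are asymptotic to the numbers $\zeta z$ with $\zeta^j=1\ne\zeta$. For large $z$, the $r$ roots of $ABC$ are therefore distinct.

**(B)** We can arrange the hypothesis of (A) if $g\ge3$ or $\deg C_0\ge1$. Take $C_0T=(x-t)C_1$, with $C_1$ square-free and coprime to $G$. Here $T=x-t$ if $g\ge3$, and $T=1$ otherwise. Let $t$ tend to a root $\theta$ of $G$. Evaluating at the roots of $G$ shows that $(\theta-t)S_\infty$ tends to a non-zero multiple of $G/(x-\theta)$. For $t\neq\theta$ close to $\theta$, the polynomial $S_\infty$ is thus square-free of degree $g-1$ and coprime to $C_0$. It is coprime to $G$ by construction.

**(C)** There remains $g=2$ with $C_0=1$. Take $T=1$. If $W\bmod G$ has degree one, then (A) applies. Otherwise $W\bmod G$ is a non-zero constant, and
$$S/\kappa=\frac{G(x)-G(z)}{x-z}=x+z+O(1).$$
Hence $z^{-m}A(zx)\to x^j+\dots+1$. The roots of $A$ are asymptotic to the numbers $\zeta z$ with $\zeta^{j+1}=1\ne\zeta$. If $G(s)\ne0$, the roots of $ABC$ are again distinct for large $z$. ∎

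### 3.3. The case $P_v=xy^3$

The only case left is $g=1$. Then $m=2$ and $j=3$, and we may assume $G=x$.

The parameters are a scalar $u$ and the roots $z_i$ of a monic polynomial $C_0$ of degree $r-5$. Let $x^5+e_1x^4+e_2x^3+\cdots$ be the quotient of $W$ by $C_0$. Put $w:=W(0)/C_0(0)$ and $q:=e_1^2/4-e_2$. With $h:=(e_1-t)/2$, the polynomials
$$A=x^2+(h+d)x+a,\qquad B=x^2+(h-d)x+b,\qquad C=(x+t)C_0$$
have a product satisfying (5) provided that
$$abt=w,\qquad d^2=a+b+q+\tfrac12e_1t-\tfrac34t^2.$$
Fermat's method for making a quartic a square gives the solution
$$t=\frac{4w+2e_1u^2}{q^2+3u^2},\qquad a=\frac{wt}{u^2},\qquad b=\frac{u^2}{t^2},\qquad d=\frac ut+\frac{qt}{2u},$$
as substitution confirms.

**Lemma 5.** *This construction has a good value of the parameters.*

*Proof.* The number $e_1$ is a constant plus $\sum_iz_i$. For general $z_i$, the polynomial $C_0$ is thus square-free and vanishes neither at $0$ nor at $-2e_1/3$.

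Let $u\to\infty$. Then $t\ne0$, $t\to2e_1/3$, $d\sim u/t\to\infty$ and $b\sim d^2$. The roots of $B$ are asymptotic to $de^{\pm i\pi/3}$. One root of $A$ is asymptotic to $-d$, and the other to $-a/d=o(t)$. For large $u$, these four roots, the root $-t$ and the roots of $C_0$ are distinct. ∎

### 3.4. Correctness and arithmetic complexity

**Theorem 6.** *Let $f\in K[x,y]$ have degree $D$ and rank $r$, with $2D/3<r\le D-2$. Then $\delta_K(f)\le D-r$. Algorithm 1 is a Las Vegas algorithm that finds a symbolic decomposition meeting this bound in $O(\mathtt M(D)\log D)$ expected arithmetic operations.*

*Proof.* By Proposition 1, any output is a minimal decomposition. The irreducible factors of its $Q$ have degree at most $m$.

The coefficients of $C$, or of $C_0$, have degree at most $D$ in its roots. After that, each construction uses a bounded number of polynomial products, divisions and linear systems of size $O(D)$. By Cramer's rule and Lemmas 3–5, the bad parameters lie in the zero set of a non-zero polynomial of degree $D^{O(1)}$. By the Schwartz–Zippel lemma, integers drawn from a suitable range of size $D^{O(1)}$ are good with probability at least $1/2$.

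Bender et al. (2018, Section 4.2) compute $P_v$, $P_w$ and the rational function giving the $\lambda_j$ in $O(\mathtt M(D)\log D)$ operations. The same bound covers the square-free decomposition of $P_v$, the change of coordinates, the expansion of $C$, the modular inversions and the gcd in step 3 (von zur Gathen and Gerhard, 2013). ∎

**Example.** Let $f=8x^7+21x^6y+84x^5y^2+70x^3y^4+7xy^6$, so that $(a_0,\dots,a_7)=(0,1,0,2,0,4,3,8)$. We can take $P_v=y^2(x^2-2y^2)$ and $W=x^5-4x-3$. The rank is $5$, and (3) gives the bound $3$. With $C=x-1$ and $T=1$, we get $\tau=1$, $S=-3(x+1)$ and $\kappa=-3$. Formula (6) yields
$$Q(x)=(x^2+x-1)(x^2-5)(x-1).$$
Hence $\delta_{\mathbb Q}(f)\le2$. ◇

### 3.5. The complete case

Over a complete field, the improvement holds for a wider range of ranks.

**Proposition 7.** *Let $K$ be complete for a non-trivial discrete valuation. If $5r\ge3D+3$ and $r\le D-2$, then $\Delta_K(D,r)\le D-r$.*

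*Proof.* Put $k:=r-m-1$. The hypotheses say that $m\ge2$ and $2k\ge m+1$, so $r\ge m+3$. We may assume that $y\nmid P_v$ and that $P_w$ is square-free. For any form $\mu$ of degree $k-1$, the kernel polynomial $Q=\mu P_v-\tau P_w$ is then square-free for all small $\tau\ne0$. We choose $\mu$ and factor $Q$ by Proposition 2(2).

If $P_v$ is a product of two coprime forms of degree at least two, both have degree at most $m$. It suffices to take for $\mu$ a product of distinct linear forms coprime to $P_v$.

Otherwise $P_v=\ell G^e$, where $G$ is irreducible of degree $g$, $e\ge2$, and $\ell$ is coprime to $G$ with $\deg\ell\le1$. Since $2g\le m+2\le 2k+1$, we have $g\le k$. Since $m\ge2$, we have $(e-1)g\ge2$, that is, $g+\deg\ell\le m$.

Suppose that $g+\deg\ell\ge2$, and let $\theta$ be a root of $G$. Let $C$ be a product of $k-g$ distinct linear forms coprime to $G$. Choose a form $\mu_1$ of degree $g-1$ with $(\ell C\mu_1)(\theta)=P_w(\theta)$, and put $\mu=C\mu_1$. Each primary factor of $\ell\mu$ has degree at most $g+\deg\ell\le m$. So only the factor of $Q$ close to $G^e$ needs to be split. For $\tau=\sigma^e$ and $\sigma\to0$,
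$$\sigma^{-e}Q(\theta+\sigma x)\to P_w(\theta)\big((G'(\theta)x)^e-1\big).$$
The limit has a simple root in $K(\theta)$. Hence $Q$ has a root in $K(\theta)$ that tends to $\theta$, and this root generates $K(\theta)$ for small $\sigma$. The factor close to $G^e$ therefore splits into factors of degrees $g$ and $(e-1)g=m+2-g-\deg\ell$. Both are at most $m$.

In the last case, we may take $P_v=x^{m+2}$. Let $2h$ be the even number in $\{m+2,m+3\}$, so $h\le m$ and $2h\le r$. Choose $\mu P_v=x^{2h}C$, where $C$ splits into distinct linear factors and $C(0)=P_w(0)$. For $\tau=\sigma^{2h}$,
$$\sigma^{-2h}Q(\sigma x,y)\to P_w(0)\,y^{r-2h}(x^h-y^h)(x^h+y^h).$$
So the factor of $Q$ close to $x^{2h}$ splits into two factors of degree $h$. The other factors are linear. ∎

## 4. Lower bounds on the algebraic degree

In Sections 4.1 and 4.2, $K$ is a number field or $\mathbb Q((t))$. In the first case $F$ is the completion of $K$ at a finite prime, and in the second case $F=K$. Let $\mathcal O$ be the ring of integers of $F$, let $\pi\in K$ be a uniformizer, and embed $\overline K$ in $\overline F$.

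A monic $G\in K[x]$ is *inert* if it is integral and irreducible modulo $\pi$. Such polynomials exist in every degree. The roots of an inert $G$ are at mutual distance $1$, and each root $\theta$ generates an unramified extension of $F$ with ring of integers $\mathcal O[\theta]$. An integral polynomial of degree less than $\deg G$ that is non-zero modulo $\pi$ takes a unit value at $\theta$.

### 4.1. A lower bound for every rank above $D/2+1$

Our forms are chosen so that every minimal decomposition has a point close to $\theta$.

**Lemma 8.** *Let $Q\in\overline K[x]$ be monic of degree $r$, and let $\theta\in\overline F$. Some root $\alpha$ of $Q$ satisfies $|\alpha-\theta|\le|Q(\theta)|^{1/r}$. If $\theta$ is a root of an inert $G$ and $|Q(\theta)|<1$, then $\theta\in F(\alpha)$ and $[K(\alpha):K]\ge\deg G$.*

*Proof.* The first claim follows from $Q(\theta)=\prod_j(\theta-\alpha_j)$. The second follows from Proposition 2(1) and the inequality $[K(\alpha):K]\ge[F(\alpha):F]$. ∎

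Let $m\ge1$ and $r\ge m+3$. Take any monic $G\in K[x]$ of degree $m$, a polynomial $u\in K[x]$ coprime to $G$, and scalars $\varepsilon\ne0$ and $\eta$. Define $f$ by (1) with
$$\begin{aligned}a_i&=\phi_G(ux^i)\qquad(0\le i\le D-2),\\a_{D-1}&=\phi_G(ux^{D-1})+\varepsilon,\\a_D&=\phi_G(ux^D)+\eta.\end{aligned}\tag{7}$$
Thus $(a_i)$ follows a linear recurrence of order $m$, except in its last two terms.

**Lemma 9.** *The form (7) has rank $r$. For every minimal decomposition over $\overline K$, the polynomial $Q(x)$ can be scaled to be monic of degree $r$, and then*
$$uQ\equiv-\varepsilon\pmod G.$$

*Proof.* Let $Q=\sum_jc_jx^jy^{r-j}$. The first $m$ equations of $H^rc=0$ read
$$\phi_G\big(x^i(uQ+\varepsilon c_r)\big)=0,\qquad0\le i<m.$$
They are equivalent to $uQ\equiv-\varepsilon c_r\pmod G$. The last equation is
$$\phi_G(ux^mQ)+\varepsilon c_{r-1}+\eta c_r=0.$$
If $c_r=0$, it follows that $G\mid Q$ and $c_{r-1}=0$. So a kernel polynomial of degree $r$ that is divisible by $y$ is divisible by $y^2G$.

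Let $d=\deg P_v\le D/2+1<r$. Applying this observation to $y^{r-d}P_v$, to $yx^{r-d-1}P_v$ and to $x^{r-d}P_v$ shows, in turn, that $G$, $y$ and $y^2$ divide $P_v$. By (7), $y^2G$ is itself a kernel polynomial. Hence we can take $P_v=y^2G$, and the rank is $r$. A square-free kernel polynomial of degree $r$ must have $c_r\neq0$, which completes the proof. ∎

**Theorem 10.** *Let $K$ be a number field or $\mathbb Q((t))$, and let $D/2+1<r<D$. There is a form over $K$ of degree $D$ and rank $r$ such that each of its minimal decompositions, symbolic or not, has a point of degree at least $D-r$ over $K$.*

*Proof.* In (7), take $G$ inert, $u=1$ and $\varepsilon=\pi$. Then apply Lemmas 9 and 8. ∎

**Example (cont.).** The form of Section 3.4 is (7) with $G=x^2-2$, $u=1$, $\varepsilon=3$ and $\eta=0$. As $G$ is inert at $3$, the decomposition found there is optimal.

For any $m\ge2$ and $r\ge m+3$, an explicit example is
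$$f=2^rD\,x^{D-1}y+\sum_{1\le j\le(D+1)/m}2^{j-1}\binom D{jm-1}x^{jm-1}y^{D+1-jm}.$$
Here $G=x^m-2$, $u=1$ and $\varepsilon=2^r$. Every minimal decomposition has a point $\alpha$ with $|\alpha-2^{1/m}|_2\le|2|_2$. This point has $2$-adic valuation $1/m$, so its degree is at least $m$. ◇

The lower bound is typical in the family (7).

**Corollary 11.** *Fix $D/2+1<r<D$. Draw $\varepsilon$, $\eta$ and the coefficients of $1,x,\dots,x^{m-1}$ in $G$ and $u$ independently and uniformly from $\{-N,\dots,N\}$, with $\deg u<m$. With probability tending to $1$ as $N\to\infty$, the form (7) satisfies the conclusion of Theorem 10 over $\mathbb Q$.*

*Proof.* We may assume $\varepsilon\ne0$. By Lemmas 8 and 9, it suffices that some prime $p$ divides $\varepsilon$, while $G$ is irreducible and $u$ is non-zero modulo $p$. At least a fraction $1/(2m)$ of the monic polynomials of degree $m$ over $\mathbb F_p$ are irreducible. So this event has limiting probability at least $1/(4mp)$. For finitely many primes, the events are asymptotically independent. The claim follows since $\sum_p1/p$ diverges. ∎

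### 4.2. Ranks for which $D-r+1$ is optimal

To gain the last unit, we force a point to generate a proper extension of $F(\theta)$. In the next two lemmas $r>D/2+1$, and we put $k:=r-m-1=2r-D-1$.

**Lemma 12.** *Let $m+1=pg$, with $p$ prime and $k<g$. Let $G$ be inert of degree $g$, with root $\theta$. Let $w\in K[x]$ be integral, of degree less than $g$, and non-zero modulo $\pi$. Assume that*
$$w(\theta)/\nu(\theta)\text{ is not a }p\text{-th power in }F(\theta)\text{, for any monic }\nu\in F[x]\text{ of degree }k.\tag{8}$$
*Then $\Delta_K(D,r)=m+1$.*

*Proof.* Choose $\varepsilon=\pi^{pN}$ with $|\varepsilon|^{1/r}<|p|^2$. Let $P_v=yG^p$, and let $P_w$ be the form of degree $r$ with $P_w(x)=x^kG^p-\varepsilon w$. These forms are coprime, so they come from a form $f$ of degree $D$ and rank $r$. Every symbolic minimal decomposition of $f$ is given by
$$Q(x)=\nu G^p-\varepsilon w,\qquad\nu\in K[x]\text{ monic of degree }k.$$
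By Lemma 8, $Q$ has a root $\alpha$ with $|\alpha-\theta|<|p|^2$ and $\theta\in F(\alpha)$.

The polynomial $w$ is integral and takes a unit value at $\theta$. Since $k<g$, the same holds for a suitable scalar multiple of $\nu$. Hence $w(\alpha)/w(\theta)$ and $\nu(\alpha)/\nu(\theta)$ are at distance less than $|p|^2$ from $1$. By Proposition 2(3), both are $p$-th powers in $F(\alpha)$. So is
$$w(\alpha)/\nu(\alpha)=G(\alpha)^p/\varepsilon.$$
Thus $w(\theta)/\nu(\theta)$ is a $p$-th power in $F(\alpha)$ but not in $F(\theta)$. As $p$ is prime, $[F(\alpha):F(\theta)]\ge p$. Therefore $[K(\alpha):K]\ge pg=m+1$, which matches (3). ∎

**Lemma 13.** *Polynomials $G$ and $w$ as in Lemma 12 exist in each of the following cases:*

1. *$K$ is a number field, $F$ is a completion above $p$, and $2(k+1)\le g$;*
2. *$K=\mathbb Q((t))$, $p=2$ and $k<g$.*

*Proof.* (1) Take any inert $G$ of degree $g$. Put $q:=\#(\mathcal O/p\mathcal O)$, and let $\Gamma$ be the unit group of $\mathcal O[\theta]/(p^2)$. The $p$-th power map of $\Gamma$ kills the $q^g$ classes of the form $1+pz$. Its cokernel $\Gamma/\Gamma^p$ thus has at least $q^g$ elements.

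The integral polynomials $\nu_0$ of degree at most $k$ that are non-zero modulo $\pi$ have fewer than $q^{2(k+1)}\le q^g$ residues modulo $p^2$. So some class of $\Gamma/\Gamma^p$ contains no $\nu_0(\theta)$. Choose $w$ with $w(\theta)$ in this class.

Any monic $\nu$ of degree $k$ equals $\pi^i\nu_0$ for some integer $i$ and some such $\nu_0$. If $w(\theta)/\nu(\theta)$ were a $p$-th power, then $p\mid i$, because $F(\theta)/F$ is unramified. Then $w(\theta)/\nu_0(\theta)$ would be the $p$-th power of a unit, contrary to the choice of $w$.

(2) Take $G\in\mathbb Q[x]$ monic and irreducible of degree $g$, with all its roots $\theta_1,\dots,\theta_g$ real. Put $w=-G'$. If (8) fails, then $-\nu(\theta)/G'(\theta)$ is a non-zero square in $\mathbb Q(\theta)((t))$. Its trace is then a sum of $g$ non-zero squares in $\mathbb R((t))$. By Lagrange interpolation, this trace equals
$$-\sum_i\frac{\nu(\theta_i)}{G'(\theta_i)}=-\phi_G(\nu)\in\{0,-1\}.$$
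This is impossible, because $\mathbb R((t))$ can be ordered. ∎

**Theorem 14.** *Let $K$ be a number field and let $D/2+1\le r\le D$. Then*
$$D-r\le\Delta_K(D,r)\le D-r+1.$$

1. *If $2D/3<r\le D-2$, then $\Delta_K(D,r)=D-r$.*
2. *If $r=D/2+1$, then $\Delta_K(D,r)=D-r+1$.*
3. *If some prime divisor $p$ of $D-r+1$ satisfies $2p(2r-D)\le D-r+1$, then $\Delta_K(D,r)=D-r+1$. This applies whenever $D-r$ is odd and $9r\le5D+1$.*

*Proof.* Suppose first that $r=D/2+1$. Take an inert $G$ of degree $r-1$, and the form with $P_v=yG$ and $P_w=xG-\pi y^r$. Up to scaling, a non-zero kernel polynomial of degree $r$ is either $yG$ or $(x-sy)G-\pi y^r$ for some $s$. In both cases it has a root of degree at least $r-1=D-r+1$, by Lemma 8 in the second case. This proves (2).

Now let $r>D/2+1$. The two inequalities are Theorem 10 and (3), the lower one being trivial for $r=D$. Part (1) follows from Theorem 6. Part (3) follows from Lemmas 12 and 13(1), since $k+1=2r-D$. ∎

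Over $\mathbb Q$, the two largest ranks are elementary. We have $\Delta_{\mathbb Q}(D,D)=1$. For $D\ge4$ we have $\Delta_{\mathbb Q}(D,D-1)=2$, because $x^{D-2}y^2$ has rank $D-1$ and real rank $D$ (Boij et al., 2011).

**Theorem 15.** *Let $r>D/2+1$, and let $D-r\ge3$ be odd. Then*
$$\Delta_{\mathbb Q((t))}(D,r)=\begin{cases}D-r+1&\text{if }5r\le3D+1,\\D-r&\text{otherwise.}\end{cases}$$

*Proof.* With $g=(m+1)/2$, the inequality $k<g$ is equivalent to $5r\le3D+1$. In this case apply Lemmas 12 and 13(2). Otherwise $5r\ge3D+3$, because $5r-3D$ is odd. Then apply Proposition 7 and Theorem 10. ∎

For $r\le2D/3$, the exact value over a number field remains open outside parts (2) and (3) of Theorem 14. When $5r\ge3D+3$ and $r\le D-2$, Proposition 7 shows that no obstruction at a single finite prime can give the value $D-r+1$.

### 4.3. The field generated by a decomposition

A symbolic decomposition treats each irreducible factor of $Q$ separately. One might instead want a single number field that contains all the points. For $r>D/2+1$, the construction of Bender et al. gives such a field of degree at most $(m+1)!$. We show that this is optimal up to a factor exponential in $m$.

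**Theorem 16.** *Let $D/2+1<r\le D$ and $m=D-r$. There is a form in $\mathbb Z[x,y]$ of degree $D$ and rank $r$ with the following property. For each minimal decomposition, symbolic or not, the field $L$ generated by its points has degree divisible by*
$$\prod_{p\le m,\ p\text{ prime}}p^{\lfloor m/p\rfloor}\ \ge\ \frac{m!}{3^m}.$$

*Proof.* We may assume $m\ge2$. Fix a prime $p\le m$ and put $n=\lfloor m/p\rfloor$. Let $E$ be the unramified extension of $\mathbb Q_p$ of degree $n$. Let $\xi_1,\dots,\xi_n$ be conjugate integers of $E$ whose residues form a normal basis over $\mathbb F_p$. Multiply $\prod_i(x^p-1-p\xi_i)$ by linear factors to obtain a monic square-free $G_p\in\mathbb Z_p[x]$ of degree $m$.

Suppose that $\prod_i(1+p\xi_i)^{c_i}=z^p$ with $z\in E$. Then $z\equiv1\pmod p$, so $z^p\equiv1\pmod{p^2}$. This gives $\sum_ic_i\xi_i\equiv0\pmod p$, and hence $p$ divides every $c_i$. The elements $1+p\xi_i$ are thus independent modulo $p$-th powers. They stay independent after adjoining the $p$-th roots of unity, since that extension has degree prime to $p$. By Kummer theory, $p^n$ divides the degree of the splitting field of $G_p$ over $\mathbb Q_p$.

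By the Chinese remainder theorem and Krasner's lemma, there is a monic square-free $G\in\mathbb Z[x]$ of degree $m$ that has the same splitting field as $G_p$ over $\mathbb Q_p$, for every $p\le m$. Take the form (7) with $u=1$, $\eta=0$ and $\varepsilon=(m!)^N$. Choose $N$ so large that, for each $p\le m$, the number $|\varepsilon|_p^{1/r}$ is less than the $p$-adic distance between any two roots of $G$.

Embed $L$ in $\overline{\mathbb Q}_p$ in any way. By Lemmas 8 and 9, each root of $G$ lies within $|\varepsilon|_p^{1/r}$ of a point of the decomposition. By Proposition 2(1), the corresponding completion of $L$ contains all the roots of $G$. So $p^n$ divides every local degree of $L$ at $p$, and hence their sum $[L:\mathbb Q]$.

Finally, the exponent of $p$ in $m!$ exceeds $\lfloor m/p\rfloor$ by at most $m/(p(p-1))$. The stated inequality follows from $\sum_p\frac{\log p}{p(p-1)}=0.755\ldots<\log3$. ∎

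### 4.4. Relative ranks

The *rank of $f$ over $L$* is the least number of terms in (2) when all parameters lie in $L$. It equals the least degree of a square-free kernel polynomial that splits over $L$, and it takes at most $\lceil D/2\rceil$ values as $L$ varies (Reznick, 2013, Corollaries 2.2 and 5.1). Using a different prime for each value, we attain this maximum.

**Theorem 17.** *For every $D\ge3$ there is a form $f\in\mathbb Z[x,y]$ of degree $D$ such that each integer $s$ with $(D+1)/2\le s\le D$ is the rank of $f$ over some number field.*

*Proof.* Choose distinct primes $p_s>D$. Over $\mathbb F_{p_s}$, let $G_s$ be monic and irreducible of degree $D-s+2$. Put $W_s=\prod_{i=1}^s(x-i)$ and $u_s=W_s^{-1}\bmod G_s$. Choose integers $a_0,\dots,a_D$ such that, for every $s$,
$$a_i\equiv\phi_{G_s}(u_sx^i)\pmod{p_s}.$$

Fix $s$ and write $p=p_s$. Modulo $p$, the rows of $H^s$ are the functionals $Q\mapsto\phi_{G_s}(x^iu_sQ)$, for $0\le i\le\deg G_s-2$. They vanish on $W_s$, and they are independent because $s\ge\deg G_s-1$. So $W_s$ lifts to a $p$-integral kernel polynomial over $\mathbb Q$. By Hensel's lemma, this lift has $s$ distinct roots in $\mathbb Q_p$. They generate a number field $L\subset\mathbb Q_p$ over which the rank is at most $s$.

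The matrix $H^{s-1}$ has $\deg G_s$ rows. Hence every primitive kernel polynomial of degree less than $s$ over $\mathbb Z_p$ reduces to a non-zero multiple of $G_s$. As $\deg G_s\ge2$, it does not split over $\mathbb Q_p$. The rank over $L$ is therefore exactly $s$. ∎
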